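\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bM}{\boldsymbol{M}}

\title{\LARGE \bf A short proof of the Altshuller multiplier criterion
for periodically forced Lurye systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a single-input single-output Lurye system with a stable linear part
and a monotone or slope-restricted nonlinearity. Heath, Das and Carrasco show
that if there is a periodic solution, and a suitable Altshuller multiplier
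with the same period, then the solution is unique and globally attracting in
the $\cL_2$ sense, with explicit bounds on the energy and power gains about
it. We give a short, self-contained proof with the same bounds. The output is
continued beyond a finite horizon by averaging, and the result then follows
from Jensen's inequality and Parseval's identity. Neither factorization nor
homotopy is used. We also show that the periodic solution need not be assumed
to exist when the nonlinearity is continuous.
\end{abstract}

\section{Introduction}

Multipliers of O'Shea--Zames--Falb (OZF) type \cite{OShea67,Zames68} certify
the stability of a Lurye system, that is, of a stable linear system in feedback
with a monotone memoryless nonlinearity. They do not settle its behaviour under
periodic forcing: Fromion and Safonov \cite{Fromion04} exhibit such a loop with
two attracting responses to one sinusoid. Altshuller
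\cite{Altshuller11,Altshuller13} rules this out using multipliers built from
shifts by multiples of the forcing period. Heath, Das and Carrasco
\cite[Theorem~7]{HDC} extend his criterion to general stable convolution
operators and monotone nonlinearities, and bound the energy and power gains
about the periodic solution. Our purpose is to give a simpler proof of their
theorem, which is Theorem~\ref{thm:main} below.

The difficulty is that the multiplier may be noncausal. Its positivity is an
inequality over the whole time axis for signals of finite energy, whereas
finite energy is what has to be proved. There are three standard remedies. The
one used in \cite{HDC} is to transform the loop, factorize the multiplier into
causal and anticausal parts, and apply the passivity theorem
\cite{Zames68,Desoer75,Carrasco12}; the gain is then computed separately. The
second is the homotopy theorem for integral quadratic constraints (IQCs)
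\cite{Megretski97,Freeman22}, which propagates stability along a family of
auxiliary loops. The third is dissipativity theory
\cite{Seiler15,Scherer18,Scherer22}, which works with state-space realizations
and the Kalman--Yakubovich--Popov lemma. Each is applied on top of a convexity
or rearrangement argument that establishes positivity.

We keep the convexity argument and dispense with the rest. The adjoint of the
multiplier has the form $\bI-\bH$, where $\bH$ is an averaging operator of norm
less than one. We follow the true output deviation up to time $\tau$ and
continue it by the rule $w=\bH w$. The multiplied signal then vanishes after
$\tau$, so the unknown future of the loop makes no contribution. Positivity
survives because averaging cannot increase the integral of a nonnegative convex
function that vanishes at zero. This yields the gain bound on every finite
horizon, and all parts of the theorem follow from that one estimate.

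The whole proof is in Sections~\ref{sec:finite} and~\ref{sec:periodic}, and it
invokes no stability theorem. Section~\ref{sec:extra} is a supplement. It
treats slowly decaying initial conditions, and proves the existence conjecture
\cite[Conjecture~1]{HDC} for continuous nonlinearities.

Several ingredients are classical. Similarly ordered signals were used in
stability theory by Willems and Brockett \cite{Willems68}. Our convexity
argument adapts the one in \cite[p.~205]{Desoer75} and \cite[Lemma~1]{HDC},
with the roles of input and output exchanged; for the convex primitive of a
monotone relation see \cite[Section~24]{Rockafellar70}. The deviation variables
come from \cite{Altshuller11,HDC} and the passage from truncations to power
from \cite{Heath24}. Continuing a truncated trajectory is also an old idea. It
underlies Yakubovich's minimal stability (see \cite{Altshuller13}), and the
closest construction to ours, in \cite{Goh96} and \cite[Section~3]{Carrasco17},
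makes the output of a spectral factor vanish after the horizon. Scherer
\cite{Scherer22} obtains finite horizon OZF inequalities with a terminal cost
directly from convexity, in discrete time. What we add is that the continuation
can be defined by the unfactorized multiplier, and that Jensen's inequality
then applies to it directly.

\section{Preliminaries}

\subsection{Signals and systems}

Signals are real, and those given on $[0,\infty)$ are extended by zero. We
write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner
product of $\cL_2=\cL_2(\R)$. The truncation $x_\tau$ equals $x$ for
$t\leq\tau$ and zero afterwards. The space $\cL_{2e}$ consists of the signals
on $[0,\infty)$ whose truncations all lie in $\cL_2$.

\begin{definition}
The {\bf power} seminorm of $x\in\cL_{2e}$ is
\begin{equation}
\|x\|_P=\limsup_{\tau\to\infty}\tau^{-1/2}\|x_\tau\|.
\end{equation}
We say $x$ {\bf fades} if $\int_t^{t+1}x^2\to0$ as $t\to\infty$.
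\end{definition}

Signals in $\cL_2$ fade, and fading signals have zero power.

Let $\mathcal{S}$ be the class of operators $\bG x=g*x$, where $g$ is a finite
signed measure on $[0,\infty)$. These are causal and bounded on $\cL_2$. The
frequency response of $\bG$ is written $G(j\omega)$, and similarly for other
convolution operators.

\subsection{Lurye systems}

Fix $k\in(0,\infty]$, with $1/\infty=0$. Let $Q:\R\to\R$ satisfy $Q(0)=0$, and
suppose that
\begin{equation}\label{eq:slope}
Q(x)\text{ and }x-Q(x)/k\text{ are nondecreasing in }x.
\end{equation}
For finite $k$ this says that $Q$ is slope-restricted on $[0,k]$. For
$k=\infty$ it says only that $Q$ is monotone.

\begin{definition}\label{def:lurye}
Let $\bG\in\mathcal{S}$. A {\bf solution} of the {\bf Lurye system} with
excitation $r\in\cL_{2e}$ and fading free response $f\in\cL_{2e}$ is a pair
$u,y\in\cL_{2e}$ such that
\begin{equation}\label{eq:loop}
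u=r+f-\bG y,\qquad y(t)=Q(u(t)).
\end{equation}
It is {\bf periodic} with period $T$ if both $u$ and $y$ have period $T$ on
$[0,\infty)$.
\end{definition}

We choose representatives for which $y(t)=Q(u(t))$, and periodicity where it
applies, hold at every $t\geq0$. Other relations between signals are understood
almost everywhere unless stated otherwise.

\begin{remark}\label{rem:ic}
Our $r,u,y$ are the signals $r_2,u_2,y_2$ of \cite{HDC}, with $r_1=0$. The term
$f$ makes the initial condition explicit. It is zero for a system at rest, and
lies in $\cL_2$ for a past input of finite energy or for any initial state of a
stable state-space model. If the past of $y$ has period $T$ then
$f(t)=-\int_{(t,\infty)}y(t-s)\,g(ds)$. This fades, since its norm on $[t,t+T]$
is at most $|g|((t,\infty))$ times the norm of $y$ over one period.
\end{remark}

\subsection{Multiplier theory}

\begin{definition}
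The class $\mathcal{M}$ of {\bf OZF multipliers} consists of the operators
\begin{equation}
(\bM x)(t)=x(t)-\int_\R x(t-s)\,\mu(ds),
\end{equation}
where $\mu$ is a nonnegative measure with $\mu(\R)<1$. The class
$\mathcal{A}_T$ of {\bf Altshuller multipliers} with period $T>0$ consists of
those for which $\mu$ is carried by $T\Z$.
\end{definition}

The adjoint of $\bM$ is $\bI-\bH$, where
\begin{equation}
(\bH x)(t)=\int_\R x(t+s)\,\mu(ds).
\end{equation}
The norm of $\bH$ is at most $\mu(\R)$ on both $\cL_1$ and $\cL_2$.

Throughout we put $\bK=1/k+\bG$.

\begin{definition}
A multiplier $\bM$ is {\bf suitable} for $\bK$ if, for some $\varepsilon>0$, we
have $\mathrm{Re}[M(j\omega)K(j\omega)]\geq\varepsilon$ for all $\omega\in\R$.
In that case we set
\begin{equation}\label{eq:h}
h=\sup_{\omega}\frac{1+|M(j\omega)|^2}
{2\,\mathrm{Re}[M(j\omega)K(j\omega)]}<\infty.
\end{equation}
\end{definition}

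This is the bound from $r_2$ to $y_2$ in \cite[Table~I]{HDC}.

\section{Finite horizon analysis}\label{sec:finite}

Let $\Gamma$ be either $T\Z$ or $\R$, and let $\bM$ be a multiplier whose
measure $\mu$ is carried by $\Gamma$. Theorem~\ref{thm:main} needs only the
case $\Gamma=T\Z$.

\begin{definition}
Two signals $\xi,\eta\in\cL_{2e}$ are {\bf similarly ordered along} $\Gamma$ if
\begin{equation}\label{eq:order}
(\xi(t)-\xi(s))(\eta(t)-\eta(s))\geq0
\end{equation}
for all $s,t\in\R$ with $t-s\in\Gamma$. Negative times, where both signals
vanish, are included.
\end{definition}

We first construct the continuation and show that it preserves positivity.

\begin{lemma}\label{lem:cont}
Let $\xi,\eta$ be similarly ordered along $\Gamma$ and let $\tau>0$. There is a
$w\in\cL_2$, equal to $\eta$ on $(-\infty,\tau]$, such that $z=w-\bH w$
vanishes on $(\tau,\infty)$ and
\begin{equation}\label{eq:pos}
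\int_0^\tau \xi(t)z(t)\,dt\geq0.
\end{equation}
\end{lemma}

\begin{proof}
Take $w$ to be the fixed point of the contraction
$w\mapsto\eta_\tau+1_{(\tau,\infty)}\bH w$ on $\cL_1\cap\cL_2$. Only
(\ref{eq:pos}) remains to be shown. Clipping $\xi$ to $[-c,c]$ preserves
(\ref{eq:order}), so by dominated convergence we may assume $|\xi|\leq c$.
With $\sup\emptyset=-c$, define
\begin{equation}
F_t(x)=\int_0^x\sup\{\xi(s):s\in t+\Gamma,\ \eta(s)\leq p\}\,dp.
\end{equation}
The integrand is nondecreasing in $p$. It is at least $\xi(t)$ when
$p\geq\eta(t)$ and, by (\ref{eq:order}), at most $\xi(t)$ when $p<\eta(t)$. So
$F_t$ is convex and
\begin{equation}\label{eq:sub}
\xi(t)(\eta(t)-x)\geq F_t(\eta(t))-F_t(x)\quad\text{for all }x.
\end{equation}
Now $F_t$ depends only on $t+\Gamma$, and (\ref{eq:sub}) at a negative time in
this set gives $F_t\geq0$. Hence $q(t)=F_t(w(t))$ satisfies $0\leq q\leq c|w|$
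and is integrable. (It is measurable because the supremum is countable if
$\Gamma=T\Z$, and independent of $t$ if $\Gamma=\R$.) For almost every
$t\in\R$,
\begin{align}
\xi(t)z(t)&\geq q(t)-F_t((\bH w)(t))\nonumber\\
&\geq q(t)-(\bH q)(t).
\end{align}
The first inequality is (\ref{eq:sub}) when $t\leq\tau$, and both its sides are
zero when $t>\tau$. The second is Jensen's inequality, with the missing mass
$1-\mu(\R)$ placed at $x=0$, where $F_t$ vanishes. Integrating over $\R$ gives
$\int_0^\tau\xi z\geq(1-\mu(\R))\int_\R q\geq0$.
\end{proof}

The gain bound now follows from Parseval's identity.

\begin{lemma}\label{lem:gain}
Let $\bM$ be suitable for $\bK$. If $\xi,\eta$ are similarly ordered along
$\Gamma$ and $\xi=d-\bK\eta$, then
\begin{equation}
\|\eta_\tau\|\leq h\|d_\tau\|\quad\text{for all }\tau>0.
\end{equation}
\end{lemma}

\begin{proof}
Take $w$ and $z$ from Lemma~\ref{lem:cont}. By causality $\bK w=d-\xi$ up to
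time $\tau$, and $z$ vanishes afterwards. Thus
\begin{equation}
\langle\bM\bK w,w\rangle=\langle\bK w,z\rangle
=\int_0^\tau(d-\xi)z\leq\|d_\tau\|\,\|z\|.
\end{equation}
The Fourier transforms satisfy $|\hat z|=|M||\hat w|$, so by (\ref{eq:h}),
\begin{align}
\|w\|^2+\|z\|^2&\leq2h\langle\bM\bK w,w\rangle\nonumber\\
&\leq2h\|d_\tau\|\,\|z\|\leq h^2\|d_\tau\|^2+\|z\|^2.
\end{align}
Hence $\|\eta_\tau\|\leq\|w\|\leq h\|d_\tau\|$.
\end{proof}

\section{Periodic excitation}\label{sec:periodic}

We can now prove \cite[Theorem~7]{HDC}, treating its monotone and
slope-restricted cases together. As in the proof given there, global attraction
means $\cL_2$ stability of the deviations from the periodic solution. Other
modes of convergence are considered in Section~\ref{sec:conv}.

\begin{theorem}\label{thm:main}
Consider a Lurye system (Definition~\ref{def:lurye}) for which some
$\bM\in\mathcal{A}_T$ is suitable for $1/k+\bG$, and let $h$ be given by
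(\ref{eq:h}). Let $r^*$ have period $T$, and suppose $(u^*,y^*)$ is a solution
of period $T$ with excitation $r^*$ and free response $f^*$. Let $(u,y)$ be any
solution, with excitation $r$ and free response $f$.
\begin{enumerate}
\item[(a)] (Gains.) We have $\|y-y^*\|_P\leq h\|r-r^*\|_P$. If $f=f^*$ and
$r-r^*\in\cL_2$ then $\|y-y^*\|\leq h\|r-r^*\|$.
\item[(b)] (Attraction.) If $r-r^*$ and $f-f^*$ lie in $\cL_2$ then so do
$y-y^*$ and $u-u^*$.
\item[(c)] (Uniqueness.) If $r=r^*$ and $(u,y)$ is periodic, with any period,
then $(u,y)=(u^*,y^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put
\begin{equation}\label{eq:dev}
\begin{gathered}
\eta=y-y^*,\qquad \xi=u-u^*-\eta/k,\\
d=r-r^*+f-f^*,
\end{gathered}
\end{equation}
so that $\xi=d-\bK\eta$. For the purpose of checking (\ref{eq:order}), extend
$(u^*,y^*)$ periodically to $t<0$ and let $(u,y)$ agree with it there; this
leaves $\xi$ and $\eta$ unchanged. If $t-s\in T\Z$ the starred terms cancel, so
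with $a=u(t)$ and $b=u(s)$,
\begin{align}
\eta(t)-\eta(s)&=Q(a)-Q(b),\nonumber\\
\xi(t)-\xi(s)&=(a-Q(a)/k)-(b-Q(b)/k).\label{eq:cancel}
\end{align}
By (\ref{eq:slope}) their product is nonnegative. Lemma~\ref{lem:gain} gives
\begin{equation}\label{eq:main}
\|(y-y^*)_\tau\|\leq h\|d_\tau\|\quad\text{for all }\tau>0.
\end{equation}
Let $\tau\to\infty$, with or without first dividing by $\sqrt\tau$. Since
$\|f-f^*\|_P=0$ and $u-u^*=d-\bG\eta$, we obtain (a) and~(b).

In case (c), $y-y^*$ has zero power by (a). So the periodic signal
$y(\cdot+T)-y$ has zero power and vanishes on $[0,\infty)$. Thus $y-y^*$ is
itself periodic, and vanishes too. Then $u-u^*=f-f^*$ has zero power, and the
same argument gives $u=u^*$.
\end{proof}

\begin{remark}
The proof uses no growth bound on $Q$. This is convenient when $k=\infty$. The
argument in \cite{HDC} requires $|Q(x+u^*(t))-Q(u^*(t))|\leq C|x|$, which need
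not follow from $|Q(x)|\leq C|x|$ when $Q$ is not Lipschitz.
\end{remark}

\begin{remark}
In (\ref{eq:cancel}) we only compare times that differ by a multiple of $T$. So
$Q(x)$ may be replaced by any $N(t,x)$ that has period $T$ in $t$, vanishes at
$x=0$ and satisfies (\ref{eq:slope}) for each $t$. Taking the zero solution as
reference then gives the finite-gain stability in \cite[Theorem~6]{HDC}.
\end{remark}

For a constant steady state, every OZF multiplier is available.

\begin{corollary}\label{cor:bias}
If $r^*$, $u^*$ and $y^*$ are constant on $[0,\infty)$, the conclusions of
Theorem~\ref{thm:main} hold for any $\bM\in\mathcal{M}$ suitable for $1/k+\bG$.
\end{corollary}

\begin{proof}
Now (\ref{eq:cancel}) holds for all $s,t$, so we may take $\Gamma=\R$.
\end{proof}

This is the estimate about a bias that underlies \cite[Theorem~5]{HDC}. The
case $u^*=y^*=0$ is the Zames--Falb theorem for the class $\mathcal{M}$.

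\section{Existence and convergence}\label{sec:extra}

Nothing in this section is needed for Theorem~\ref{thm:main}. We shall use the
fact that if $\bM\in\mathcal{A}_T$ then $M(2\pi jn/T)=1-\mu(\R)\in(0,1]$ for
all $n\in\Z$. If $\bM$ is suitable for $\bK$, it follows that
\begin{equation}\label{eq:harm}
\mathrm{Re}\,K(2\pi jn/T)\geq\varepsilon\quad\text{for all }n\in\Z.
\end{equation}

\subsection{Existence of periodic solutions}

By (\ref{eq:harm}), $\bK$ is strongly monotone on signals of period $T$. This
permits the standard resolvent iteration for monotone operators, which rests on
the parametrization of Minty \cite{Minty62}; see \cite{Chaffey21} for the use
of such iterations with periodic signals. In part (b) below we use instead
Schaefer's theorem \cite{Schaefer55}: a continuous map $\Phi$ of a Banach space
into itself, taking bounded sets to relatively compact sets, has a fixed point
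if the solutions of $y=\lambda\Phi(y)$, $0\leq\lambda\leq1$, form a bounded set.

\begin{theorem}\label{thm:exist}
Let $r^*\in\cL_{2e}$ have period $T$. The Lurye system with excitation $r^*$
has a solution of period $T$, with the free response generated by its own
periodic past, if either
\begin{enumerate}
\item[(a)] $Q$ is continuous and some $\bM\in\mathcal{A}_T$ is suitable for
$1/k+\bG$; or
\item[(b)] $k<\infty$, $G(j\omega)\to0$ as $|\omega|\to\infty$, and some
$\bM\in\mathcal{M}$ is suitable for $1/k+\bG$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X$ be the Hilbert space of locally square integrable functions on $\R$
with period $T$. Convolution with $g$ acts on $X$ by multiplying the $n$th
Fourier coefficient by $G(2\pi jn/T)$. By Remark~\ref{rem:ic} it suffices to
solve $u=r^*-\bG y$, $y=Q(u)$ in $X$.

(a) By (\ref{eq:harm}), $\bI-\alpha\bK$ has norm less than one on $X$ for small
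$\alpha\in(0,k)$. The function
\begin{equation}
J(x)=Q(x)+\alpha(x-Q(x)/k)
\end{equation}
is continuous with slope at least $\alpha$, so it has a Lipschitz inverse on
$\R$. Both $Q$ and $J-Q$ are nondecreasing, so $Q\circ J^{-1}$ has Lipschitz
constant at most one. Hence
\begin{equation}
y\mapsto Q\big(J^{-1}(y+\alpha(r^*-\bK y))\big)
\end{equation}
is a contraction on $X$. Let $y$ be its fixed point and put
$u=J^{-1}(y+\alpha(r^*-\bK y))$. Then $y=Q(u)$, and the definition of $J$ gives
$u-y/k=r^*-\bK y$, as required.

(b) Here $\bG$ is compact on $X$ and $Q$ is Lipschitz, so
$\Phi(y)=Q(r^*-\bG y)$ is continuous and compact. Suppose $y=\lambda\Phi(y)$
with $0\leq\lambda\leq1$, and put $u=r^*-\bG y$. Both $y=\lambda Q(u)$ and
$u-y/k=r^*-\bK y$ are nondecreasing functions of $u$ that vanish at zero. Their
restrictions to $t\geq0$ are therefore similarly ordered along $\R$. The
periodic past contributes a fading term to $d$, so Lemma~\ref{lem:gain} gives
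$\|y\|_P\leq h\|r^*\|_P$. This bounds $y$ in $X$, and Schaefer's theorem
applies.
\end{proof}

If $r^*\neq0$ then the pair $(u,y)$ is non-zero, although $y$ alone may vanish,
as it does when $Q=0$. With this reading of ``non-zero'', part (a) proves
\cite[Conjecture~1]{HDC} for continuous $Q$, and in particular for all
slope-restricted $Q$. We make no existence claim for discontinuous $Q$. Part
(b) covers the state-space and delay-differential plants of
\cite[Theorems~8 and~9]{HDC}.

\subsection{Convergence to the periodic solution}\label{sec:conv}

If $g$ has a heavy tail, the free response of a periodic past need not lie in
$\cL_2$. The periodic solution is nevertheless attracting from every initial
condition allowed by Definition~\ref{def:lurye}.

\begin{theorem}\label{thm:fade}
Under the conditions of Theorem~\ref{thm:main}, if $r-r^*$ fades then so do
$y-y^*$ and $u-u^*$.
\end{theorem}

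\begin{proof}
Use the variables (\ref{eq:dev}), so that $d$ fades, and let $\gamma$ be the
total mass of $|g|$. For any $a\in\R$ the signals $\xi-\xi_a$ and $\eta-\eta_a$
are again similarly ordered along $T\Z$. They satisfy the equation of
Lemma~\ref{lem:gain} with input $1_{(a,\infty)}(d-\bG\eta_a)$. That lemma and
the Cauchy--Schwarz inequality give, for $a<b$,
\begin{multline}
\int_a^b\eta^2\leq2h^2\int_a^bd^2\\
+2h^2\gamma\int\!\!\int_a^b\eta_a(t-s)^2\,dt\,|g|(ds).
\end{multline}
For $\sigma>0$ put $V(b)=\int_{-\infty}^be^{\sigma(t-b)}\eta(t)^2\,dt$, and
define $D$ from $d$ in the same way. Multiply by $\sigma e^{\sigma(a-b)}$ and
integrate over $a<b$. In the last term only $t-s\leq a\leq t$ contributes, so
\begin{equation}\label{eq:V}
\begin{gathered}
V\leq2h^2D+\nu*V,\\
\nu(ds)=2h^2\gamma(1-e^{-\sigma s})\,|g|(ds).
\end{gathered}
\end{equation}
Choose $\sigma$ so small that $\nu$ has mass at most $1/2$. Since $d$ fades,
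$D$ is bounded and tends to zero. Taking suprema in (\ref{eq:V}) over
$(-\infty,b]$ shows that $V\leq4h^2\sup D$. Taking upper limits then gives
$\limsup V\leq\frac12\limsup V$, so $V\to0$ and $\eta$ fades. Finally
$u-u^*=d-\bG\eta$ fades, by Minkowski's inequality and dominated convergence.
\end{proof}

\begin{remark}
Pointwise convergence needs further hypotheses, since $\eta=d/2$ when $\bG=\bI$
and $Q(x)=x$. Suppose, in the setting of Theorem~\ref{thm:main}(b), that
$d(t)\to0$ and $g=g_0\delta+g_1$ with $g_1\in\cL_1\cap\cL_2$. This includes
every stable state-space plant with $r=r^*$ and arbitrary initial state. The
convolution of two $\cL_2$ functions tends to zero, so
\begin{equation}
\xi+(1/k+g_0)\eta=d-g_1*\eta\to0.
\end{equation}
We have $\xi\eta\geq0$ by (\ref{eq:order}), and $1/k+g_0\geq\varepsilon$ by
(\ref{eq:harm}) and the Riemann--Lebesgue lemma. Hence $y(t)-y^*(t)\to0$ and
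$u(t)-u^*(t)\to0$ as $t\to\infty$ outside a null set.
\end{remark}

\section{Conclusion}

We have proved the periodic excitation theorem of \cite{HDC}, with its gain
bounds unchanged, from a single finite horizon estimate. The noncausality of
the multiplier is handled by continuing the output with the multiplier's own
averaging operator. The same estimate gives the Zames--Falb theorem for the
class $\mathcal{M}$ and the gain bounds about a constant steady state. When the
nonlinearity is continuous, a suitable Altshuller multiplier also supplies the
periodic solution. We have considered only single-input single-output systems
in continuous time, and have not revisited the phase limitations in \cite{HDC}.

\end{document}
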